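\documentclass[a4paper,UKenglish]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ERLast}{$\mbox{\rm ERL}^*$}
\newcommand{\Res}{\mathit{Res}}
\newcommand{\Prop}{\mathrm{Prop}}
\newcommand{\mI}{\mathrm{I}}
\newcommand{\wand}{\mathbin{-\hspace{-0.1cm}\ast}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\tL}{\widetilde{\mathbf{L}}}
\newcommand{\tM}{\widetilde{\mathbf{M}}}
\newcommand{\tN}{\widetilde{\mathbf{N}}}
\newcommand{\sT}{\mathbb{T}}
\newcommand{\sF}{\mathbb{F}}
\newcommand{\ag}{\eqcirc_a}
\newcommand{\val}[1]{\lvert #1\rvert}
\newcommand{\cl}[1]{\overline{#1}}
\newcommand{\rn}[1]{\langle #1\rangle}
\newcommand{\ys}{\mathbf{y}}
\newcommand{\cs}{\mathbf{c}}

\title{Tableaux for Epistemic Resource Logic: \\
  A Short Completeness Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

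\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of soundness and completeness for
the labelled tableaux of Galmiche, Kimmel, and Pym's epistemic resource
logic ERL and of its variant \ERLast. The logical rules are instances of
two dual schemes, and the countermodel is a quotient of the monoid of
labels, so the argument needs no oracle and no case for each connective.
The original statement needs a correction: it holds exactly when the unit
is the only named resource. For an arbitrary finite set of named
resources, we prove that the original tableaux are sound and complete
when names are interpreted freely, and that the same rules are sound and
complete for the intended models once the composition table of the names
is placed at the root.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Logics of resource treat the worlds of a model as things that can be put
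together and taken apart. In the bunched logic BI \cite{OP99} and its
Boolean variant BBI \cite{IO01}, worlds compose partially, and the
multiplicative connectives describe the decompositions and extensions of
a world. The epistemic resource logic ERL of Galmiche, Kimmel, and Pym
\cite{GKP19} adds modalities indexed by an agent and by a member of a
fixed finite set $\Res$ of named resources. Their main theorem asserts
that a labelled tableaux calculus is sound and complete for ERL and, with
one more rule, for a variant \ERLast.

That calculus descends from the tableaux for BI \cite{GMP05} and BBI
\cite{LG09,Lar16}, and the proof follows Larchey-Wendling's proof for BBI
\cite{Lar16}. It obtains an \emph{oracle}, a saturated family of possibly
infinite branches that has finite character. It then enumerates formulae
and constraints against the oracle, reaches a branch that is to satisfy
twenty-nine Hintikka conditions, and builds a model on chosen
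representatives of classes of labels. H\'ou, Clouston, Gor\'e, and Tiu
\cite{HCGT14} do without an oracle for a labelled sequent calculus for
abstract separation logic, treating each connective and structural rule
in turn. General completeness theorems are also available, through
coherent logic \cite{DP18} and through tableau synthesis \cite{ST11}.
These three results concern other calculi, and would have to be
transferred to that of ERL.

In this paper, we give a direct proof that rests on two observations.
\begin{itemize}
\item[-] If `undefined' is made into a zero element, then an
  interpretation of labels is just a monoid homomorphism, and the rules
  for constraints present a quotient monoid. In this quotient the true
  constraints are exactly the derivable ones.
\item[-] Each connective, under one of its two signs, asserts that there
  are worlds satisfying at most one constraint and some signed
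  subformulae. All twenty-five rules, and three of the four closure
  conditions, are instances of this scheme or of its dual.
\end{itemize}
Soundness and the truth lemma then have three cases each, and \ERLast\
needs only a check of its one extra rule. No result from the literature
is used.

The ingredients have precedents. The two schemes extend Smullyan's
uniform notation \cite{Smu68}, and reading rules off truth conditions is
the principle of \cite{ST11}. Following a fair sequence of unprovable
finite branches is a classical method, used in \cite{HCGT14}. Quotients
of words serve as countermodels in \cite{LG09,Lar16}, and collapsing an
ideal to a zero is Rees's construction \cite{Ree40}. Our contribution is
their combination for ERL, together with the following correction.

The completeness theorem of \cite{GKP19} is false as stated whenever
$\Res$ contains a resource other than the unit $e$
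(Proposition~\ref{prop:failure}). The semantics makes named resources
exist, differ from one another, and compose according to a given table,
but a tableau is never told so. One can repair this on either side, and
we prove both repairs, for every finite $\Res$ (Theorem~\ref{thm:main}).
\begin{enumerate}
\item The calculus exactly as published is sound and complete for
  structures in which names are interpreted freely. This includes the
  published soundness theorem, and for $\Res=\{e\}$ it is the published
  completeness theorem.
\item For the semantics exactly as published, the same rules and closure
  conditions are sound and complete once the root of the tableau also
  contains a finite description of $\Res$, an instance of the
  model-theoretic method of diagrams.
\end{enumerate}

In Section~\ref{sec:erl}, we recall the logic. In
Section~\ref{sec:tableaux}, we present the calculus, prove soundness and
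completeness, and extend both to \ERLast.

\section{The epistemic resource logic}\label{sec:erl}

Fix a finite set $A$ of agents, a countable set $\Prop$ of letters, and a
finite set $\Res$ of names, with an element $e$ and a partial operation
$\cdot$. We assume that $r\cdot e=r$ for all $r\in\Res$, since otherwise
there are no models. Formulae are built from letters and $\top$, $\bot$,
$\mI$ by $\neg$, $\wedge$, $\vee$, $\to$, $\ast$, $\wand$ and the
modalities $\bL_a^s$, $\bM_a^s$, $\bN_a^s$, $\tL_a^s$, $\tM_a^s$,
$\tN_a^s$, where $a\in A$ and $s\in\Res$. The last four are definable,
but they have their own tableaux rules, so we take them as primitive.

Let $(R,\bullet,e)$ be a partial commutative monoid. We adjoin an element
$0$ and give the value $0$ to every undefined product and to every
product involving $0$. This makes $R_0=R\cup\{0\}$ a commutative monoid.
Conversely, removing an absorbing element $0\neq e$ from a commutative
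monoid leaves a partial commutative monoid.

\begin{definition}[Structures and models]
A \emph{structure} consists of a partial commutative monoid
$(R,\bullet,e)$, an equivalence relation $\sim_a$ on $R$ for each
$a\in A$, a valuation $V:\Prop\to\wp(R)$, and an element $\hat s\in R_0$
for each $s\in\Res$, with $\hat e=e$. It is a \emph{model} if
$s\mapsto\hat s$ is an injection of $\Res$ into $R$ and, for all
$r,s,t\in\Res$,
\[
  \hat r\bullet\hat s=\hat t \quad\mbox{iff}\quad r\cdot s=t .
\]
\end{definition}

On identifying $s$ with $\hat s$, the models are exactly those of
\cite{GKP19}. Note that $\sim_a$ never relates $0$ to anything. This
takes care of the definedness conditions in the modal clauses below.

\begin{definition}[Satisfaction and validity]\label{def:sat}
Let $u,v,w$ range over the set $R$ of a structure. We put $u\models p$
iff $u\in V(p)$, read $\top,\bot,\neg,\wedge,\vee,\to$ classically, and put
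\[
\begin{array}{l@{\quad\mbox{iff}\quad}l}
u\models\mI & u=e \\
u\models\phi\ast\psi &
  \mbox{for some $v,w$: $u=v\bullet w$, $v\models\phi$, and $w\models\psi$} \\
u\models\phi\wand\psi &
  \mbox{for all $v$: if $u\bullet v\neq0$ and $v\models\phi$, then
        $u\bullet v\models\psi$} \\
u\models\bL_a^s\phi &
  \mbox{for all $v$: if $u\bullet\hat s\sim_a v$, then $v\models\phi$} \\
u\models\bM_a^s\phi &
  \mbox{for some $v$: $u\sim_a v\bullet\hat s$ and
        $v\bullet\hat s\models\phi$} \\
u\models\bN_a^s\phi &
  \mbox{for all $v$: if $u\bullet\hat s\sim_a v\bullet\hat s$, then
        $v\bullet\hat s\models\phi$.}
\end{array}
\]
The formula $\tL_a^s\phi$ has the truth condition of
$\neg\bL_a^s\neg\phi$, and likewise for $\tM_a^s$ and $\tN_a^s$. A
formula is \emph{valid} if it holds at every $u$ in every model.
\end{definition}

A structure is \emph{compatible} if, for all $a\in A$ and $u,v,w\in R$,
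whenever $u\sim_a v$ and $u\bullet w\neq0$, we have
$u\bullet w\sim_a v\bullet w$. The logic \ERLast\ is that of the
compatible models.

\section{The tableaux calculus for ERL}\label{sec:tableaux}

\subsection{Labels and constraints}

Take distinct constants $c_1,c_2,\ldots$ and $\lambda(s)$, for
$s\in\Res\setminus\{e\}$. The \emph{labels} are the elements of the free
commutative monoid $W$ on these constants. Its unit is written
$\epsilon$, and we put $\lambda(e)=\epsilon$. A \emph{constraint} is an
expression $x\simeq y$ or $x\ag y$, with $x,y\in W$ and $a\in A$. A
\emph{labelled formula} is an expression $(\sT\phi:x)$ or $(\sF\phi:x)$,
with $x\in W$.

\begin{definition}[Branches and their closure]
A \emph{branch} is a set $B$ of constraints and labelled formulae. We
write $\cl B$ for the closure of the constraints of $B$ under the rules
of Figure~\ref{fig:closure}. A branch is a \emph{constrained set of
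statements} (CSS) if $x\simeq x\in\cl B$ whenever $x$ labels a formula of
$B$.
\end{definition}

\begin{figure}[t]
\hrule
\[
\frac{}{\epsilon\simeq\epsilon}\,\rn{\epsilon}\qquad
\frac{x\simeq y}{y\simeq x}\,\rn{s_r}\qquad
\frac{x\simeq y\quad y\simeq z}{x\simeq z}\,\rn{t_r}\qquad
\frac{xy\simeq xy}{x\simeq x}\,\rn{d_r}
\]
\[
\frac{x\simeq y\quad yk\simeq yk}{xk\simeq yk}\,\rn{c_r}\qquad
\frac{x\ag y}{x\simeq x}\,\rn{k_r}\qquad
\frac{x\ag y\quad x\simeq k}{k\ag y}\,\rn{k_a}
\]
\[
\frac{x\simeq x}{x\ag x}\,\rn{r_a}\qquad
\frac{x\ag y}{y\ag x}\,\rn{s_a}\qquad
\frac{x\ag y\quad y\ag z}{x\ag z}\,\rn{t_a}
\]
\caption{The closure rules of \cite{GKP19}, for each $a\in A$}
\label{fig:closure}
\vspace{1mm}
\hrule
\end{figure}

\subsection{Labelled tableaux}

Each row of Figure~\ref{fig:table} has a \emph{head} $\alpha$, which is a
signed formula, a \emph{guard} $G$, which is a set of at most one
constraint, and \emph{components} $\beta_1,\ldots,\beta_m$, where
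$0\leq m\leq2$. We write $\ys$ for the list of those of the variables
$y,z$ that occur in the row, and $G[x,\ys]$ and $\beta_i[x,\ys]$ for the
results of putting labels for the variables. A bar over $\alpha$ or
$\beta_i$ exchanges $\sT$ and $\sF$. Every signed formula other than a
signed letter is $\alpha$ or $\bar\alpha$ for exactly one row.

\begin{figure}[t]
\hrule
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l@{\qquad}l@{\qquad}l}
\mbox{Head} & \mbox{Guard} & \mbox{Components} \\ \hline
\sT\,\top & & \\
\sF\,\bot & & \\
\sT\,\mI & x\simeq\epsilon & \\
\sT\,\neg\phi & & (\sF\phi:x) \\
\sT\,\phi\wedge\psi & & (\sT\phi:x),\ (\sT\psi:x) \\
\sF\,\phi\vee\psi & & (\sF\phi:x),\ (\sF\psi:x) \\
\sF\,\phi\to\psi & & (\sT\phi:x),\ (\sF\psi:x) \\
\sT\,\phi\ast\psi & x\simeq yz & (\sT\phi:y),\ (\sT\psi:z) \\
\sF\,\phi\wand\psi & xy\simeq xy & (\sT\phi:y),\ (\sF\psi:xy) \\
\sF\,\bL_a^s\phi & x\lambda(s)\ag y & (\sF\phi:y) \\
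\sT\,\tL_a^s\phi & x\lambda(s)\ag y & (\sT\phi:y) \\
\sT\,\bM_a^s\phi & x\ag y\lambda(s) & (\sT\phi:y\lambda(s)) \\
\sF\,\tM_a^s\phi & x\ag y\lambda(s) & (\sF\phi:y\lambda(s)) \\
\sF\,\bN_a^s\phi & x\lambda(s)\ag y\lambda(s) & (\sF\phi:y\lambda(s)) \\
\sT\,\tN_a^s\phi & x\lambda(s)\ag y\lambda(s) & (\sT\phi:y\lambda(s))
\end{array}
\]
\caption{The connectives of ERL; a blank entry is empty}
\label{fig:table}
\vspace{1mm}
\hrule
\end{figure}

\begin{definition}[Closed tableaux]\label{def:tableau}
There are three kinds of \emph{step} on a finite branch $B$.
\begin{itemize}
\item[$(\exists)$] If $(\alpha:x)\in B$, there is a step with the one child
  \[
    B\cup G[x,\cs]\cup\{\beta_1[x,\cs],\ldots,\beta_m[x,\cs]\},
  \]
  where $\cs$ is a list of distinct constants $c_j$ that do not occur in
  $B$.
\item[$(\forall)$] If $(\bar\alpha:x)\in B$ and $G[x,\ys]\subseteq\cl B$
  for some labels $\ys$, there is a step with the $m$ children
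  $B\cup\{\bar\beta_i[x,\ys]\}$, for $1\leq i\leq m$.
\item[$(\times)$] If $(\sT\phi:x),(\sF\phi:y)\in B$ and
  $x\simeq y\in\cl B$, there is a step with no children.
\end{itemize}
A \emph{closed tableau} for $B$ is a finite tree of branches, with root
$B$, in which the children of each node, leaves included, are those of a
step on that node.
\end{definition}

This is the calculus of \cite{GKP19}. The last twelve rows give
twenty-four of its rules, and $(\exists)$ for $\sT\,\mI$ gives the
remaining one. Its four closure conditions are $(\times)$ and the
childless $(\forall)$ steps of the first three rows. The $(\exists)$
steps of the first two rows change nothing. (In \cite{GKP19}, new
constants need only avoid the constraints. This is the same requirement,
since in a tableau for a CSS every constant on a branch occurs in its
constraints.)

The root used in \cite{GKP19} to prove $\phi$ is
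\[
  B_\phi=\{(\sF\phi:c_1),\ c_1\simeq c_1\}.
\]
For the correction, we add to $\Prop$ a new letter $p_r$ for each
$r\in\Res$. These letters do not occur in the formula to be proved.

\begin{definition}[Diagram]
The \emph{diagram} $\Delta$ consists, for all $r,s,t\in\Res$, of
\begin{itemize}
\item[-] the labelled formula $(\sT p_r:\lambda(r))$,
\item[-] the constraint $\lambda(r)\lambda(s)\simeq\lambda(t)$, if
  $r\cdot s=t$, and
\item[-] the labelled formula $(\sF\,p_r\ast p_s:\lambda(t))$, if
  $r\cdot s$ is undefined or differs from $t$.
\end{itemize}
\end{definition}

Taking $s=e$ shows that $\lambda(r)\simeq\lambda(r)\in\Delta$. So both
$B_\phi$ and $B_\phi\cup\Delta$ are finite CSSs.

\subsection{Soundness of the calculus}

\begin{definition}[Realization]
An \emph{interpretation} in a structure is a monoid homomorphism
$\val{\cdot}:W\to R_0$ with $\val{\lambda(s)}=\hat s$ for all $s\in\Res$.
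Its values on the $c_j$ may be chosen freely. Under it,
\[
\begin{array}{l@{\quad\mbox{is \emph{true} iff}\quad}l}
x\simeq y & \val x=\val y\neq0 \\
x\ag y & \val x\sim_a\val y \\
(\sT\phi:x) & \val x\neq0\mbox{ and }\val x\models\phi \\
(\sF\phi:x) & \val x\neq0\mbox{ and }\val x\not\models\phi .
\end{array}
\]
A branch is \emph{realizable} if some interpretation in some structure
makes all of its members true.
\end{definition}

The truth of a guard or component depends only on the values of $x$ and
$\ys$, so it can be evaluated with elements of $R$ in place of $\ys$. The
next lemma is the only place where we look at individual connectives.

\begin{lemma}\label{lem:table}
Fix an interpretation, a row of Figure~\ref{fig:table}, and a label $x$
with $\val x\neq0$.
\begin{enumerate}
\item If $G[x,\ys]$ is true, then the labels $\ys$ and the labels of the
  components have non-zero values. Hence exactly one of $\beta_i[x,\ys]$
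  and $\bar\beta_i[x,\ys]$ is true, for each $i$.
\item $(\alpha:x)$ is true iff some values in $R$ for $\ys$ make the
  guard and all of the components true.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1, each of these labels is $x$ or a factor of a side of the guard.
The sides of a true constraint have non-zero values, and $0$ is
absorbing. Part 2 is the clause of Definition~\ref{def:sat} for the
connective when the head has sign $\sT$, and is the negation of that
clause when the head has sign $\sF$. \qed
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
A finite CSS that has a closed tableau is not realizable.
\end{theorem}

\begin{proof}
The constraints true under an interpretation are closed under the rules
of Figure~\ref{fig:closure}. Indeed, $\rn{\epsilon}$ holds because
$e\neq0$, $\rn{d_r}$ because $0$ is absorbing, and $\rn{c_r}$ because
$\val{\cdot}$ is a homomorphism. The other rules hold because equality
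and $\sim_a$ are equivalence relations on $R$.

So let an interpretation make $B$, and hence $\cl B$, true. We show that
every step on $B$ has a realizable child. A step $(\times)$ is
impossible. For $(\exists)$, give the new constants $\cs$ the values
supplied by Lemma~\ref{lem:table}(2); this does not affect $B$. For
$(\forall)$, the guard is true and $(\alpha:x)$ is not, so by
Lemma~\ref{lem:table} some $\bar\beta_i[x,\ys]$ is true.

In a closed tableau with a realizable root, we could therefore pass from
realizable node to realizable child for ever, although the tree is
finite. \qed
\end{proof}

\subsection{Countermodel generation and completeness}

\begin{lemma}\label{lem:quotient}
For every branch $B$, there are a structure, whose valuation may be
chosen at will, and an interpretation in it such that every element of
$R$ is the value of a label, and a constraint is true iff it belongs to
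$\cl B$.
\end{lemma}

\begin{proof}
Let $D=\{x\mid x\simeq x\in\cl B\}$. By $\rn{s_r}$, $\rn{t_r}$,
$\rn{k_r}$, and $\rn{s_a}$, both sides of every constraint in $\cl B$ lie
in $D$. By $\rn{\epsilon}$ and $\rn{d_r}$, the set $D$ contains
$\epsilon$ and is closed under taking factors. Put
\[
  x\equiv y \quad\mbox{iff}\quad x\simeq y\in\cl B \ \mbox{ or }\
  x,y\notin D .
\]
This is an equivalence relation on $W$, by $\rn{s_r}$ and $\rn{t_r}$. To
see that it is a congruence, let $x\equiv y$. If $xk,yk\notin D$, then
$xk\equiv yk$. Otherwise, by symmetry, we may suppose that $yk\in D$.
Then $y\in D$, so $x\simeq y\in\cl B$, and $\rn{c_r}$ gives
$xk\equiv yk$.

Thus $W/{\equiv}$ is a commutative monoid. The labels outside $D$ form an
absorbing class $0$, different from the unit; if $D=W$, we adjoin a zero
instead. Let $R$ be the set of the other classes, let $\val x$ be the
class of $x$, and let $\hat s=\val{\lambda(s)}$. Finally, put
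$\val x\sim_a\val y$ iff $x\ag y\in\cl B$. This is independent of
representatives by $\rn{k_a}$ and $\rn{s_a}$, and is an equivalence
relation on $R$ by $\rn{r_a}$, $\rn{s_a}$, and $\rn{t_a}$. Both claims
now hold by construction. \qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
A finite CSS that has no closed tableau is realizable.
\end{theorem}

\begin{proof}
Let $B_0$ be such a CSS. A step $(\exists)$ is specified, up to the
choice of new constants, by $(\alpha:x)$, and a step $(\forall)$ by
$(\bar\alpha:x)$ and $\ys$. There are countably many such specifications.
List them so that each occurs infinitely often.

Suppose that $B_n$ is finite and has no closed tableau. If the $n$th
specification gives a step on $B_n$, let $B_{n+1}$ be a child of that
step with no closed tableau. There is one, since closed tableaux for all
the children would combine into one for $B_n$. Otherwise, let
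$B_{n+1}=B_n$.

Put $B=\bigcup_n B_n$. The closure rules have finitely many premisses, so
$\cl B=\bigcup_n\cl{B_n}$. Hence, if the hypothesis of a step holds for
$B$, then it holds for all sufficiently late $B_n$. For $(\exists)$ and
$(\forall)$, the step was then taken at some stage; for $(\times)$, some
$B_n$ would have a closed tableau. Therefore:
\begin{itemize}
\item[(a)] if $(\alpha:x)\in B$, then, for some $\ys$, the branch $B$
  contains $G[x,\ys]$ and every $\beta_i[x,\ys]$;
\item[(b)] if $(\bar\alpha:x)\in B$ and $G[x,\ys]\subseteq\cl B$, then
  $B$ contains some $\bar\beta_i[x,\ys]$;
\item[(c)] if $(\sT\phi:x),(\sF\phi:y)\in B$, then
  $x\simeq y\notin\cl B$.
\end{itemize}

Apply Lemma~\ref{lem:quotient} to $B$, with
$V(p)=\{\val x\mid(\sT p:x)\in B\}\setminus\{0\}$. We show, by induction
on the formula, that every labelled formula of $B$ whose label has a
non-zero value is true. Lemma~\ref{lem:table}(1) allows us to use the
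induction hypothesis on components whenever the guard is true.
\begin{itemize}
\item[-] \emph{Letters.} If $(\sT p:x)\in B$, it is true by the choice of
  $V$. If $(\sF p:y)\in B$ were not true, we would have
  $\val x=\val y\neq0$ for some $(\sT p:x)\in B$. Then
  $x\simeq y\in\cl B$, contrary to (c).
\item[-] \emph{$(\alpha:x)\in B$.} The guard given by (a) is true,
  because it lies in $B$, and the components are true by induction. So
  $(\alpha:x)$ is true by Lemma~\ref{lem:table}(2).
\item[-] \emph{$(\bar\alpha:x)\in B$.} Suppose instead that $(\alpha:x)$
  is true. The values supplied by Lemma~\ref{lem:table}(2) are the values
  of some labels $\ys$, so $G[x,\ys]$ and all $\beta_i[x,\ys]$ are true.
  Then $G[x,\ys]\subseteq\cl B$. By (b) and induction, some
  $\bar\beta_i[x,\ys]$ is true as well, which is a contradiction.
\end{itemize}
The constraints of $B_0$ are true, and the labels of its formulae have
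non-zero values because it is a CSS. So every member of $B_0$ is true.
\qed
\end{proof}

\begin{theorem}[Soundness and completeness for ERL]\label{thm:main}
Let $\phi$ be a formula of ERL.
\begin{enumerate}
\item $B_\phi$ has a closed tableau iff $\phi$ holds everywhere in every
  structure.
\item $B_\phi\cup\Delta$ has a closed tableau iff $\phi$ is valid.
\end{enumerate}
\end{theorem}

\begin{proof}
An interpretation makes $B_\phi$ true exactly when $\val{c_1}$ is an
element of $R$ at which $\phi$ fails. So 1 follows from
Theorems~\ref{thm:sound} and~\ref{thm:complete}. For 2, it remains to
compare $\Delta$ with the definition of a model.

In a model, setting $V(p_r)=\{\hat r\}$ makes $\Delta$ true and does not
affect $\phi$. Conversely, let $\Delta$ be true in a structure. Then
$\hat r\neq0$ and $\hat r\models p_r$ for each $r$, and $r\cdot s=t$
implies $\hat r\bullet\hat s=\hat t$. If $\hat r\bullet\hat s=\hat t$,
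then $\hat t\models p_r\ast p_s$, so $(\sF\,p_r\ast p_s:\lambda(t))$ is
not in $\Delta$; that is, $r\cdot s=t$. With $s=e$, this shows that
$\hat r=\hat t$ implies $r=t$. So the structure is a model. \qed
\end{proof}

Since models are structures, part 1 contains the soundness theorem of
\cite{GKP19}. We can now justify the change of root in part 2.

\begin{proposition}\label{prop:failure}
The statement `$B_\phi$ has a closed tableau for every valid $\phi$'
holds iff $\Res=\{e\}$.
\end{proposition}

\begin{proof}
If $\Res=\{e\}$, then every structure is a model, and
Theorem~\ref{thm:main}(1) applies. Otherwise, take $s\neq e$ in $\Res$
and let $\theta=\neg(\top\wand\mI)$. Suppose that $u\models\top\wand\mI$
in a model. Composing with $e$ gives $u=e$, and then composing with
$\hat s$ gives $\hat s=e$, which is impossible. So $\theta$ is valid. But
$\theta$ fails in the structure with $R=\{e\}$ in which every name
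denotes $e$. By Theorem~\ref{thm:main}(1), $B_\theta$ has no closed
tableau. \qed
\end{proof}

The failure is not confined to names that a formula omits: for $s\neq e$,
the valid formula $\tM_a^s(\top\ast\neg\mI)$ fails in the same structure.
That structure makes every constraint true, so adding constraints alone
to the root would not help. The gap in \cite{GKP19} is the assertion, in
its Appendix~B, that the structure extracted from a Hintikka branch is a
model. Nothing on the branch need keep $\lambda(s)$ defined, or distinct
from $\epsilon$.

\medskip
\noindent{\bf Example.} We close $B_\theta\cup\Delta$. The first step
gives $(\sT\,\top\wand\mI:c_1)$. Apply $(\forall)$ to it with
$y=\epsilon$. One child closes on $\sF\top$, and the other yields
$c_1\simeq\epsilon$. As $\lambda(s)\simeq\lambda(s)\in\Delta$, the rule
$\rn{c_r}$ gives $c_1\lambda(s)\simeq\lambda(s)$. We may therefore repeat
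the step with $y=\lambda(s)$, which yields
$c_1\lambda(s)\simeq\epsilon$, and hence $\epsilon\simeq\lambda(s)$. Now
apply $(\forall)$ to $(\sF\,p_s\ast p_e:\epsilon)\in\Delta$ with
$y=\lambda(s)$ and $z=\epsilon$. The two children close against
$(\sT p_s:\lambda(s))$ and $(\sT p_e:\epsilon)$.
\medskip

We finish with \ERLast, whose calculus in \cite{GKP19} has the further
closure rule
\[
  \frac{x\ag y\qquad yk\simeq yk}{xk\ag yk}\,\rn{c_a}.
\]

\begin{proposition}\label{prop:star}
With $\rn{c_a}$ added, Theorems~\ref{thm:sound}--\ref{thm:main} and
Proposition~\ref{prop:failure} hold with `structure' and `model' read as
`compatible structure' and `compatible model'.
\end{proposition}

\begin{proof}
In a compatible structure, $\val x\sim_a\val y$ and $\val{yk}\neq0$ imply
$\val{xk}\sim_a\val{yk}$, by symmetry and compatibility. So $\rn{c_a}$
preserves truth, as Theorem~\ref{thm:sound} requires. In
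Lemma~\ref{lem:quotient}, every element of $R$ is the value of a label,
and truth of constraints is membership of $\cl B$. So closure under
$\rn{c_a}$ says that the structure built there is compatible. The
one-element structure is compatible too, and the rest of the argument is
unchanged. \qed
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have derived soundness and completeness for the tableaux of ERL and
\ERLast\ from one table and one quotient monoid. The published root
captures truth in all structures, and the root extended by the diagram of
$\Res$ captures validity in the intended models.

The proofs of Theorems~\ref{thm:sound} and~\ref{thm:complete} use the
connectives only through Lemma~\ref{lem:table} and the fact that
components are immediate subformulae. It would be natural to examine the
tableaux of other modal extensions of BBI in the same way, particularly
those in which the syntax names resources.

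\begin{thebibliography}{99}

\bibitem{DP18}
S.~Docherty and D.~Pym.
Modular tableaux calculi for separation theories.
In \emph{FoSSaCS 2018}, LNCS 10803. Springer, 2018.

\bibitem{GKP19}
D.~Galmiche, P.~Kimmel, and D.~Pym.
A substructural epistemic resource logic: theory and modelling
applications.
\emph{Journal of Logic and Computation}, 29(8), 2019.
Our references are to the version arXiv:1909.07296.

\bibitem{GMP05}
D.~Galmiche, D.~M\'ery, and D.~Pym.
The semantics of BI and resource tableaux.
\emph{Mathematical Structures in Computer Science}, 15(6):1033--1088, 2005.

\bibitem{HCGT14}
Z.~H\'ou, R.~Clouston, R.~Gor\'e, and A.~Tiu.
Proof search for propositional abstract separation logics via labelled
sequents.
In \emph{POPL 2014}. ACM, 2014. arXiv:1307.5592.

\bibitem{IO01}
S.~Ishtiaq and P.~O'Hearn.
BI as an assertion language for mutable data structures.
In \emph{POPL 2001}, pages 14--26. ACM, 2001.

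\bibitem{Lar16}
D.~Larchey-Wendling.
The formal strong completeness of partial monoidal Boolean BI.
\emph{Journal of Logic and Computation}, 26(2):605--640, 2016.

\bibitem{LG09}
D.~Larchey-Wendling and D.~Galmiche.
Exploring the relation between intuitionistic BI and Boolean BI: an
unexpected embedding.
\emph{Mathematical Structures in Computer Science}, 19(3):435--500, 2009.

\bibitem{OP99}
P.~O'Hearn and D.~Pym.
The logic of bunched implications.
\emph{Bulletin of Symbolic Logic}, 5(2):215--244, 1999.

\bibitem{Ree40}
D.~Rees.
On semi-groups.
\emph{Proceedings of the Cambridge Philosophical Society}, 36:387--400, 1940.

\bibitem{ST11}
R.~A. Schmidt and D.~Tishkovsky.
Automated synthesis of tableau calculi.
\emph{Logical Methods in Computer Science}, 7(2), 2011. arXiv:1104.4131.

\bibitem{Smu68}
R.~M. Smullyan.
\emph{First-Order Logic}. Springer, 1968.

\end{thebibliography}

\end{document}
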